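# MAXIMAL AND DEAD-END FLOWS WITH ONE COUNTER PER VERTEX

Claude

*Autonomous unpublished manuscript*

We give a short proof of Karzanov's bounds for networks with $n$ vertices and real capacities: $O(n^3)$ operations suffice to find a maximal flow, and $O(n^2)$ suffice to find a dead-end (blocking) flow if the network is acyclic. Both bounds come from one seven-line algorithm, run on two different lists of vertices.

**1.** Let $G=[V;U]$ be a directed graph with $n$ vertices, capacities $c(u)>0$ on its arcs, a source $s$ and a sink $t\ne s$. Arcs are ordered pairs of distinct vertices. A *flow* is a function $f$ on $U$ with $0\le f\le c$ whose inflow equals its outflow at every vertex other than $s,t$. It is *maximal* if its net outflow from $s$ is as large as possible [1]. It is *dead-end* if every directed path from $s$ to $t$ has an arc with $f(u)=c(u)$. An *operation* is an addition, subtraction, comparison or memory access. We prove the following.

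**A.** *In any network a maximal flow can be found in $O(n^3)$ operations.*

**B.** *In any acyclic network a dead-end flow can be found in $O(n^2)$ operations.*

Karzanov [3] proved B for layered networks and deduced A by Dinic's reduction [2]. Malhotra, Pramodh Kumar and Maheshwari [4] and Tarjan [5] simplified the proof of B, still relying on that reduction for A. Goldberg and Tarjan [6] proved A directly by the push-relabel method.

The closest of these to our proof is [6]. Preflows come from [3]. From [6] we take heights, downhill pushes, the fixed raised source, and the reachability argument in Lemma 2. Our cursor is a relative of the waves of [5] and of the highest-label rule. Asking a fixed schedule to contain paths as subsequences is familiar from the Bellman–Ford method (see [7]). Push-relabel guided by an ordering of the vertices, with arcs examined only at certain heights, appears in [8].

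The step that we believe to be new is to read the height of a vertex as a position in a fixed list of vertices. The entry at that position is the only vertex to which it may push. One counter then serves as both distance label and current arc, and the same list determines which vertex is treated next. No result from the cited works is assumed below.

**2.** Put $c(x,y)=0$ for $(x,y)\notin U$. For a function $g$ on $V\times V$ with $g(x,y)=-g(y,x)$, define the *residual capacity* and the *excess* by

$$r(x,y)=c(x,y)-g(x,y),\qquad e(x)=\sum_{y\in V}g(y,x).$$

Call $g$ a *preflow* if $r\ge0$ everywhere and $e(x)\ge 0$ for $x\ne s$. A vertex $x\ne s,t$ is *active* if $e(x)>0$. If a preflow has no active vertex, then $f=\max\{g,0\}$, restricted to $U$, is a flow.

To *push* from an active vertex $v$ to a vertex $w\neq v$ is to add $\min\{e(v),r(v,w)\}$ to $g(v,w)$ and subtract it from $g(w,v)$. This amount may be zero. The result is again a preflow, and if $v$ is still active, then $r(v,w)=0$.

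Paths are written as sequences of distinct vertices. An *augmenting path* is such a sequence $s=y_0,\dots,y_k=t$ with $r(y_{l-1},y_l)>0$ for all $l$. A list *contains* a path if the path is a subsequence of it, not necessarily consecutive.

Fix a list $L=(x_1,\dots,x_N)$ of vertices, with $N\ge n$ and repetitions allowed, that contains every directed path of $G$ starting at $s$. Write it backwards and then forwards:

$$(a_1,\dots,a_{2N})=(x_N,\dots,x_1,\;x_1,\dots,x_N).$$

As padding, let $a_i=t$ for $i=0$ and for $i>2N$. We call the index $i$ a *cell* of the vertex $a_i$. Each vertex $v$ will have an integer *height* $h(v)\ge0$. A cell $i$ of $v$ is *open* if $h(v)<i$.

**3. The algorithm and its correctness.** Start with $g(s,y)=-g(y,s)=c(s,y)$ for all $y$, and $g=0$ elsewhere. Put $h(s)=N$, put $h(v)=0$ for $v\ne s$, and set the cursor $j$ to $2N$.

```
1  while j > 0:
2      v := a[j]
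3      while v is active:
4          w := a[h(v)]
5          if h(w) < h(v): push from v to w
6          if v is still active: increase both h(v) and j by 1
7      j := j - 1
```

Call the increase in line 6 a *raise*. Since $s$ and $t$ are never active, $h(s)=N$ and $h(t)=0$ throughout.

**Lemma 1.** *At all times, if $r(v,w)>0$ and $i$ is an open cell of $w$, then $h(v)\le i$. In particular, every cell of $v$ greater than $i$ is open.*

*Proof.* Initially $r(s,w)=0$ for all $w$, and all vertices other than $s$ have height $0$. Heights never decrease, so no cell ever becomes open.

A push from $v$ to $w$ increases only one residual capacity, namely $r(w,v)$. Every open cell $i$ of $v$ then satisfies $i>h(v)>h(w)$, as required.

A raise of $v$ from $i$ to $i+1$ can violate the assertion only for the cell $i$ and the vertex $w=a_i$. If this cell is open, then line 5 has just pushed from $v$ to $w$. Since $v$ stayed active, $r(v,w)=0$. ∎

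**Lemma 2.** *At all times, every active vertex has an open cell $i\le 2N$.*

*Proof.* Let $X$ be the set of vertices that cannot be reached from $s$ along pairs with $g>0$. By antisymmetry,

$$\sum_{x\in X}e(x)=\sum_{y\notin X,\ x\in X}g(y,x)\le0 .$$

Since $s\notin X$, the terms on the left are nonnegative, so $X$ has no active vertex.

An active vertex $v$ is therefore the end of a path $s=y_0,\dots,y_k=v$ with $g(y_{l-1},y_l)>0$ for all $l$. This is a path of $G$, so its vertices occupy increasing cells among $N+1,\dots,2N$. The first of these cells is open because $h(s)=N$. Since $r(y_l,y_{l-1})>0$, Lemma 1 shows in turn that all of them are open. ∎

**Theorem.** *When the algorithm stops, no vertex is active and $L$ contains no augmenting path.*

*Proof.* We claim that whenever line 1 is reached, every active vertex has an open cell $i\le j$. At the start this is Lemma 2.

Suppose the claim holds at the beginning of a pass, and let $v=a_j$. Since the cell $j$ belongs to $v$, we have:

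a) every active vertex other than $v$ has an open cell $i<j$;

b) if $v$ is active, then $h(v)<j$.

Lines 4–6 preserve both statements. Indeed, only the height of $v$ changes, $j$ rises together with it, and a vertex that receives a push has the open cell $h(v)<j$. At line 7 the vertex $v$ is inactive, so a) gives the claim for $j-1$.

At the end $j=0$. The cell $0$ is never open, so no vertex is active.

Now suppose that $L$ contains an augmenting path. Read from $t$ to $s$, its vertices occupy increasing cells among $1,\dots,N$. The first of these cells is open because $h(t)=0$. By Lemma 1 all of them are open. But the last is a cell of $s$, and $h(s)=N$, a contradiction. ∎

**4. Bound on the number of operations.** We store $c$ and $g$ as matrices, and $e$, $h$ and $a_1,\dots,a_{2N}$ as arrays. Initialization takes $O(n^2+N)$ operations, and each execution of a line takes $O(1)$.

**Lemma 3.** *The algorithm stops after $O(nN)$ operations.*

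*Proof.* A vertex that has just been raised is active, so its height is less than $2N$ by Lemma 2. Hence the number $K$ of raises is less than $2nN$. The cursor starts at $2N$, gains $1$ at each raise and loses $1$ in each pass of the outer loop, so there are at most $2N+K$ outer passes. Each pass of the inner loop either makes a raise or is the last one in its outer pass. ∎

It remains to choose the list.

*Proof of A.* Let $L$ consist of $n$ copies of any ordering of $V$, so that $N=n^2$. This list contains every sequence of at most $n$ vertices: take the $l$th vertex from the $l$th copy. In $O(n^3)$ operations we therefore obtain a flow with no augmenting path at all.

Such a flow is maximal, by the usual argument [1]. Let $S$ be the set of vertices reachable from $s$ along pairs with $r>0$. Then $t\notin S$, and $g=c$ on $S\times(V\setminus S)$. The net outflow from $s$ of any flow equals its net outflow from $S$. This is at most the total capacity of the arcs leaving $S$, and our flow attains that bound. ∎

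*Proof of B.* Let $L$ be a topological ordering of $V$, so that $N=n$. It is found in $O(n^2)$ operations by repeatedly removing a vertex of in-degree zero. In the layered networks of [3] one simply lists the layers in order. This list contains every directed path of $G$, so the algorithm applies and takes $O(n^2)$ operations. A path from $s$ to $t$ with $f<c$ on all its arcs would be an augmenting path contained in $L$, contrary to the Theorem. ∎

We close by comparing this argument with the earlier ones. The proofs of A through [3], [4] or [5] need a succession of layered networks, the lemma that the distance from $s$ to $t$ grows between them, and a forward and a backward procedure inside each. The proof in [6] needs a relabelling operation, current-arc pointers with their own invariant, a queue of active vertices, and separate counts of saturating and nonsaturating pushes, the latter by a potential function on passes through the queue. None of these is needed here, and the whole running time is read off from the number of raises. For B taken alone, the proofs in [4] and [5] are about as short as ours. The present argument, however, proves A at the same time, with only a change of list.
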